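# A Sharp Fine-Tuning Law for Widespread and Heavy-Tailed Population Activity in Networks with Weak Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent homogeneous models attribute the widespread, heavy-tailed spike-count distributions of neural populations to a particular single-neuron nonlinearity. These models lose the property when the common bias of their $N$ neurons changes by much more than $1/N$. We ask which networks can keep it. We study discrete-time networks of binary neurons with independent log-concave threshold noise and arbitrary connections, delays and dendritic nonlinearities. Suppose that one spike raises an input by at most $\varepsilon$ and that inhibition lowers it by at most $\kappa$ in total. We prove that the spike trains then obey a Gaussian isoperimetric inequality in the bias, independent of network size and duration. For $1/N\le\varepsilon\le1$, it follows that the variance of the population rate, integrated over a unit interval of biases, is $O(\kappa+\sqrt\varepsilon)$. The coefficient of $\kappa$ in the inequality is optimal. As $\varepsilon\to0$, so is the Gaussian width, which is $\sqrt{\varepsilon/2}$ for logistic neurons. Thus, to generate widespread activity without fine-tuning, such a network needs inhibition or strong synapses. Among excitatory networks made of large classes of interchangeable neurons, strong synapses can achieve this exactly when the activation function has an exponential tail. Either route can realize any continuous positive density of population rates.

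**Keywords:** widespread distribution; heavy-tailed distribution; higher-order interactions; fine-tuning; nonlinear activation function; sharp threshold

## 1. Introduction

The fraction of neurons active in a short time window varies much more than it would for independent neurons. Recorded populations are often silent, yet they also produce highly synchronous events (Tkačik et al., 2014; Shimazaki et al., 2015). Amari et al. (2003) called the distribution of this fraction *widespread* when it does not concentrate as the population grows. They showed that homogeneous models need higher-order interactions (HOIs) of all orders to achieve this.

One explanation places the variability outside the population. A fluctuating common input produces widespread activity (Amari et al., 2003; Macke et al., 2011), as well as signatures of criticality, without tuning (Schwab et al., 2014). That input must, however, be generated somewhere. Rodríguez-Domínguez & Shimazaki (2023) asked which nonlinear properties of neurons let a recurrent network generate such activity. They constructed sparse, heavy-tailed distributions from an entropy-cancelling base measure and alternating HOIs, and found that the corresponding neurons have a threshold-like, supralinear response. Their networks are homogeneous and in equilibrium, and they left heterogeneous, asymmetric and non-stationary networks open.

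The entropy cancellation in these models must be precise. Tuning also appears in mean-field models fitted to large recordings (Di Carlo et al., 2025) and in layered networks with broad responses, where inhibition can relax it (Cayco-Gajic & Shea-Brown, 2013). Other models obtain avalanches from balanced inhibition (Benayoun et al., 2010) or heavy-tailed synaptic weights (Kuśmierz et al., 2020). Each of these studies concerns a particular architecture. They leave open whether some other wiring, or some other dendritic nonlinearity, could remove the need for tuning.

Here we answer this question for all discrete-time networks of binary neurons with independent log-concave threshold noise. We measure tuning by the response to a common change of bias. Our main result (Theorem 1) limits the range of biases over which the population rate can fluctuate macroscopically. The limit is set by the total inhibition onto a neuron and the square root of the largest effect of a single spike. It requires no homogeneity, detailed balance, stationarity or bound on the total excitation. Its constants are attained in the weak-synapse limit (Theorem 2). We then show that, for excitatory networks with strong synapses and large classes of interchangeable neurons, the tail of the activation function decides whether tuning is needed (Theorems 3 and 4).

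The closest mathematical results are sharp-threshold theorems. These draw on symmetry (Kahn et al., 1988; Friedgut & Kalai, 1996; Graham & Grimmett, 2006; Keller et al., 2012) or on the presence of many pivotal coordinates, which gives Gaussian-shaped thresholds (Tillich & Zémor, 2000). Concentration and isoperimetric inequalities for dependent variables typically assume weak total dependence (Marton, 1996; Chen et al., 2026). Theorem 1 makes none of these assumptions, and it covers unstable and multistable networks. Its proof uses a two-point induction in the manner of Ahlswede & Daykin (1978) and Bobkov (1997), and counts discrepancies between two histories as in Marton (1996). The new step is to trade each discrepancy against a portion of the bias. Theorem 3 is closer to known work: it is a network form of the influence bounds of Keller et al. (2012).

Section 2 introduces the networks and states the main inequality. Section 3 compares it with the equilibrium case. Section 4 treats strong synapses, and Section 5 constructs models that need no tuning and interprets the results. Section 6 discusses their limits. The proofs are in the appendices.

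## 2. Heterogeneous population of neurons with weak synapses

Consider $N$ binary neurons over $T$ time bins. Order the $NT$ pairs (bin, neuron) lexicographically, and call each pair a *site*. The activity $X_k\in\{0,1\}$ at site $k$ is generated by

$$
\mathcal P_b\left(X_k=1\mid X_{<k}\right)=F\big(u_k(X_{<k})+b\big). \tag{1}
$$

The input $u_k$ is an arbitrary real function of the preceding spikes, and $b$ is a bias common to all neurons. We write $S$ for the number of spikes in the last bin and $R=S/N$ for the population rate.

Eq. (1) includes parallel updates, sequential Gibbs sampling, asymmetric connections, delays, deterministic stimuli and interactions of any order. A random external input is included by conditioning on it.

Throughout, the activation function $F$ is a distribution function with a positive log-concave density. Then $F'/F$ is non-increasing and $F'/(1-F)$ is non-decreasing, so that

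$$
\lambda=\inf_u\frac{F'(u)}{F(u)(1-F(u))}>0. \tag{2}
$$

This is the smallest slope of the log-odds of firing. The logistic function has $\lambda=1$.

**Definition 1.** A network has *synaptic strength* at most $\varepsilon>0$ and *inhibition* at most $\kappa\ge0$ if, for every site $k$ and every history,

- adding one spike raises $u_k$ by at most $\varepsilon$, and
- adding any set of spikes lowers $u_k$ by at most $\kappa$.

The network is *excitatory* if $\kappa=0$.

For linear synapses, $\varepsilon$ bounds the largest excitatory weight and $\kappa$ bounds the total inhibitory weight onto a site. The total excitatory weight is unrestricted.

**Definition 2.** The *tolerance* of a network on a set $I$ of biases is

$$
\mathrm{Tol}(I)=\int_I \mathrm{Var}_b(R)\,db.
$$

A sequence of networks with $N\to\infty$ is *robustly widespread* if, for every $b$ in some open interval, $R$ converges in law to a distribution with a positive density on $(0,1)$.

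By Fatou's lemma, the tolerance of a robustly widespread sequence stays bounded away from zero on some bounded interval.

For two histories $\mathbf y,\mathbf x$ of equal length, let

$$
d(\mathbf y,\mathbf x)=\#\{k: y_k=1,\ x_k=0\}
$$

count the spikes of $\mathbf y$ that are missing from $\mathbf x$. For a set $A$ of complete histories, let $A^J$ consist of all $\mathbf x$ with $d(\mathbf y,\mathbf x)\le J$ for some $\mathbf y\in A$. We denote the standard normal distribution function by $\Phi$.

**Theorem 1.** *Let a network have synaptic strength at most $\varepsilon$ and inhibition at most $\kappa$. Let $A$ be any set of histories, $J\ge0$ an integer, and $b'\ge b+\kappa+J\varepsilon$.*

*(a) We have*

$$
\mathcal P_{b'}(A^J)\ \ge\ \Phi\Big(\Phi^{-1}\big(\mathcal P_b(A)\big)+J\sqrt{\lambda\varepsilon}\Big). \tag{3}
$$

*(b) For each $\alpha\in(0,1)$ there is $\eta_0>0$, depending only on $\alpha$, such that $\lambda\varepsilon\le\eta_0$ and $\mathcal P_b(A)\ge\alpha$ imply*

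$$
\mathcal P_{b'}(A^J)\ \ge\ \Phi\Big(\Phi^{-1}\big(\mathcal P_b(A)\big)+J\sqrt{2\lambda\varepsilon}\Big)-\alpha. \tag{4}
$$

The proof is in Appendix A.1. For the population spike count, Eq. (3) gives

$$
\Phi^{-1}\big(\mathcal P_{b'}(S\ge s-J)\big)\ \ge\ \Phi^{-1}\big(\mathcal P_b(S\ge s)\big)+J\sqrt{\lambda\varepsilon}. \tag{5}
$$

Suppose that a level of synchrony occurs with appreciable probability. Raising the bias by $\kappa$ plus a few multiples of $\sqrt{\varepsilon/\lambda}$ then makes it almost certain, up to $O(1/\sqrt{\lambda\varepsilon})$ missing spikes.

Neither $N$ nor $T$ appears in Eq. (5). It therefore passes to the limit $T\to\infty$, and holds for the stationary distribution of any time-invariant network with finite memory. Appendix A.4 gives a version for random asynchronous updates, with a constant that depends on the range of the inputs.

### 2.1. Tolerance and tails

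Let $m(b)$ denote the smallest median of $R$ at bias $b$.

**Corollary 1.** *Let a network have synaptic strength at most $\varepsilon$ and inhibition at most $\kappa$.*

*(a) For every interval $I$ of length $|I|\le N\varepsilon$,*

$$
\mathrm{Tol}(I)\le \frac\kappa2+2\sqrt{\frac\varepsilon\lambda}+\varepsilon. \tag{6}
$$

*In particular, no sequence of networks with $\varepsilon\to0$ and $\kappa\to0$ is robustly widespread.*

*(b) For every bias $b$ and integer $J\ge0$,*

$$
\mathcal P_b\Big(R>m(b+\kappa+J\varepsilon)+\frac JN\Big)\le e^{-\lambda\varepsilon J^2/2}. \tag{7}
$$

See Appendix A.2 for the proof. Part (b) concerns heavy tails. Take an excitatory network with $\varepsilon=w/N$, and put $J=\delta N$. The rate then exceeds $m(b+w\delta)+\delta$ with probability at most $e^{-\lambda w\delta^2N/2}$. Thus a macroscopic synchronous event is exponentially rare in $N$, unless a small increase of the bias makes nearly the same level of activity typical.

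### 2.2. Sharpness of the bound

Eq. (4) says that the response curve of an excitatory network with weak synapses is at least as steep as a Gaussian curve of variance $\varepsilon/(2\lambda)$, up to the slack of $J$ spikes. Both this variance and the offset $\kappa$ are exact.

**Theorem 2.** *(a) There is a sequence of excitatory networks with linear synapses, $\varepsilon\to0$ and $N\sqrt\varepsilon\to\infty$, with the following property. For every real $t$, at the bias $b=t\sqrt{\varepsilon/(2\lambda)}$, the rate $R$ converges in law to a Bernoulli variable of mean $\Phi(t)$.*

*(b) For each $\kappa>0$ there is a sequence of networks with inhibition at most $\kappa$, $\varepsilon\to0$ and $N\sqrt\varepsilon\to\infty$, for which $R$ converges in law to a Bernoulli variable of mean $1/2$ at every $b\in(-\kappa,0)$.*

*Both statements can be realized by stationary distributions of time-invariant networks with finite memory.*

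The proof is in Appendix A.3. Taking $A=\{R\ge2/3\}$ and $J$ of order $\varepsilon^{-1/2}$, part (a) gives asymptotic equality in Eq. (4). Part (b) shows that $\kappa$ cannot be replaced by a smaller multiple of $\kappa$. By Fatou's lemma, the first two terms of Eq. (6) also have the right order.

The extremal network in (a) is a single, slightly unstable pool that integrates its own spikes.

## 3. Entropy-cancelling homogeneous population

With a bias added, the models of Rodríguez-Domínguez & Shimazaki (2023) have the form

$$
\mathcal P_b(\mathbf x)\propto\binom NS^{-1}\exp\big[q_N(S/N)+bS\big].
$$

The functions $q_N$ are uniformly bounded. They converge to $\mathsf f\,\mathrm{Li}_m(-r)$ for the polylogarithmic model and to $\mathsf f\,[(1+\tau r)^{-1}-1]$ for the shifted-geometric model. The probability of the rate $r$ is proportional to $\exp[q_N(r)+Nbr]$. It is widespread at $b=0$, and it concentrates at an endpoint when $N|b|\to\infty$.

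Changing the HOIs cannot remove this sensitivity in equilibrium. For any positive distribution tilted as $\mathcal P_b(\mathbf x)\propto\mathcal P_0(\mathbf x)e^{bS}$, the classical fluctuation–response identity gives

$$
\frac{d}{db}\mathbb E_bR=N\,\mathrm{Var}_b(R),\qquad\text{hence}\qquad \mathrm{Tol}(\mathbb R)=\frac1N. \tag{8}
$$

Eq. (8) fails without detailed balance. For example, the pool in Appendix A.3 with fixed gain has weights of order $1/N$ and tolerance of order $1/\sqrt N$. Theorem 1 provides the bound that survives away from equilibrium.

## 4. Excitatory population with strong synapses

We now allow synapses of any strength. A single neuron can then act as a common input to all the others. To ask whether widespread activity can arise collectively, we exclude such hubs.

Give each site its own bias $b_k$, and let $\chi_k=\partial\,\mathbb E R/\partial b_k$, evaluated with all biases equal to $b$. The total susceptibility is $\chi=\sum_k\chi_k=d\,\mathbb E_bR/db$. An excitatory network is *$M$-hub-free at $b$* if $\chi_k\le\chi/M$ for all $k$.

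Call a network with parallel updates *$M$-symmetric* if its input functions are preserved by a group of permutations of the neurons whose orbits all have at least $M$ elements. An excitatory $M$-symmetric network is $M$-hub-free at every bias.

Writing $v(u)=F(u)(1-F(u))$, define

$$
W_M=\sup_u\ \frac{v(u)}{F'(u)}\,\min\left\{1,\frac{\log(1/v(u))}{\log M}\right\}. \tag{9}
$$

**Theorem 3.** *Let $M\ge6$.*

*(a) If an excitatory network is $M$-hub-free at $b$, then $\mathrm{Var}_b(R)\le6W_M\,\chi$. Its tolerance on the set of such biases is therefore at most $6W_M$.*

*(b) Some excitatory $M$-symmetric network has $\mathrm{Tol}(\mathbb R)\ge cW_M$, where $c>0$ is a universal constant.*

The proof is in Appendix B. For $M$-symmetric networks, the tolerance bound passes to stationary distributions by Fatou's lemma.

The logistic function has $W_M=1$. The Gaussian activation function has $W_M$ of order $1/\sqrt{\log M}$, which is the scale found by Keller et al. (2012) for transitive sets.

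We say that $F$ has an *exponential tail* if at least one of the limits

$$
\ell_-=\lim_{u\to-\infty}\frac{F'(u)}{F(u)},\qquad \ell_+=\lim_{u\to\infty}\frac{F'(u)}{1-F(u)}
$$

is finite. If neither is finite, then $v/F'\to0$ at both ends, and Eq. (9) gives $W_M\to0$.

## 5. Robustly widespread models and neural interpretation

### 5.1. Models with a prescribed distribution

The two routes left open above both work. Let $H$ be any distribution function on $[0,1]$ with a continuous positive density on $(0,1)$. The sparse, heavy-tailed limits in Section 3 are examples.

**Theorem 4.** *In each of the following cases there is a sequence of $M$-symmetric networks, with $M\to\infty$, whose stationary rate converges at every bias to a distribution with a positive density on $(0,1)$. At $b=0$ this distribution is $H$.*

*(a) $F$ has an exponential tail, and the networks are excitatory.*

*(b) $F$ is any activation function as in Section 2, and the networks have inhibition and synaptic strength $\varepsilon\to0$.*

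The constructions are in Appendix C. Together with Theorem 3(a), they give a criterion on the single neuron.

**Corollary 2.** *A robustly widespread sequence of excitatory $M$-symmetric networks with $M\to\infty$ exists if and only if the activation function has an exponential tail.*

### 5.2. Neural interpretation

Table 1 collects the bounds.

| Class of networks | Largest tolerance | Can it be robustly widespread? |
|---|---|---|
| Equilibrium, logistic neurons, any HOIs | $1/N$ | No |
| Excitatory, $\varepsilon\to0$ | order $\sqrt{\varepsilon/\lambda}$ | No |
| Inhibition at most $\kappa\le1$, $\varepsilon\to0$ | order $\kappa$ | Not if $\kappa\to0$ |
| Unrestricted inhibition, $\varepsilon\to0$ | order $1$ | Yes |
| Excitatory, $M$-symmetric, $M\to\infty$ | order $W_M$ | Exactly when $F$ has an exponential tail |

*Table 1: Tolerance to a common change of bias. The three middle rows refer to a unit interval of biases and to $\varepsilon\ge1/N$.*

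Dendritic and somatic nonlinearities play different roles. The dendritic function $u_k$ can shape the distribution of the rate freely, but it enters the bound (6) only through $\varepsilon$ and $\kappa$.

The somatic function $F$ matters when synapses are strong. In Theorem 4(a), rare spontaneous spikes trigger population events. With an exponential lower tail, a change of bias multiplies the frequency of these spikes by a bounded factor. With a sharper onset, that factor grows without bound as the spikes become rarer, and the triggers either vanish or fire constantly.

In Theorem 4(b), inhibition subtracts the mean of an excitatory drive at every bias. What remains is a Gaussian common input, as in the dichotomized Gaussian model.

## 6. Discussion

This study bounded how precisely a network must be tuned to generate widespread population activity. Within the model of Eq. (1), macroscopic variability of the rate has four possible sources: a fluctuating external input, a tuned bias, inhibition that does not vanish, or synapses that do not become weak. Heterogeneity, asymmetric wiring and HOIs do not supply a fifth. The threshold-like, supralinear response found by Rodríguez-Domínguez & Shimazaki (2023) shapes their distributions, but no response shape alone can make such distributions robust in an excitatory network with weak synapses.

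Eq. (5) also suggests a measurement. It compares spike-count histograms at two levels of excitability, with the external input held fixed. Given $\lambda$ and the size of the bias change, a violation for proposed values of $\varepsilon$ and $\kappa$ excludes every network with those values, whatever its wiring.

The results have several limitations. Inhibition in Definition 1 includes every negative effect of past spikes, so refractoriness, adaptation and homeostatic self-tuning all contribute to $\kappa$. The bound says little about circuits in which these effects are strong, and it does not identify which mechanism a given circuit uses. Robustness here refers only to a common bias, and the models of Theorem 4 may be sensitive to other perturbations. Finally, we obtained the constant $\sqrt2$ in Eq. (4) only as $\varepsilon\to0$. We do not know whether that inequality holds without an error term.

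## Appendix A. Heterogeneous population of neurons with weak synapses

### A.1. Proof of Theorem 1

For $L\in(0,\infty]$, let $G$ be the distribution function with density proportional to $e^{-V}$, where $V'(x)=\max\{-L,\min\{x,L\}\}$. For $L=\infty$ this is $\Phi$. Define

$$
\Gamma_m(p)=G\big(G^{-1}(p)+m\big),\qquad \Gamma_m(0)=0,\quad\Gamma_m(1)=1.
$$

These maps are increasing and satisfy $\Gamma_m\circ\Gamma_{m'}=\Gamma_{m+m'}$. For $\sigma>0$, put

$$
\beta(\sigma)=\min\left\{\sigma,\ \frac\sigma2+\frac{L\sigma^2}4\right\}.
$$

We write $\mathrm{logit}\,p=\log\frac p{1-p}$.

**Lemma 1.** *Let $0\le\varphi_0\le\varphi_1\le\Gamma_\sigma(\varphi_0)$ and $m\ge0$. If $p,p'\in(0,1)$ satisfy $\mathrm{logit}\,p'-\mathrm{logit}\,p\ge m\beta(\sigma)$, then*

$$
(1-p')\Gamma_m(\varphi_0)+p'\,\Gamma_m(\varphi_1)\ \ge\ \Gamma_m\big((1-p)\varphi_0+p\varphi_1\big).
$$

*Proof.* The claim is trivial if $\varphi_0=\varphi_1$. Otherwise both numbers lie in $(0,1)$, and we may write $\varphi_0=G(a)$ and $\varphi_1=G(a+l)$ with $0<l\le\sigma$. Define $\theta\in(0,l)$ by $G(a+\theta)=(1-p)\varphi_0+p\varphi_1$, and set

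$$
\Lambda(z)=\log\frac{\int_0^\theta e^{-V(z+x)}dx}{\int_\theta^l e^{-V(z+x)}dx}.
$$

If $p_z$ is defined by $\mathrm{logit}\,p_z=\Lambda(z)$, then

$$
G(z+\theta)=(1-p_z)G(z)+p_zG(z+l). \tag{A.1}
$$

In particular, $p_a=p$.

Let $Y_-$ and $Y_+$ have densities proportional to $e^{-V(z+x)}$ on $[0,\theta]$ and $[\theta,l]$, respectively. Since $Y_-\le Y_+$ and $V'$ is 1-Lipschitz,

$$
\Lambda'(z)=\mathbb EV'(z+Y_+)-\mathbb EV'(z+Y_-)\le\mathbb EY_+-\mathbb EY_-\le l.
$$

For finite $L$ we need a second bound. On an interval of length $l_1$, consider the densities proportional to $e^{-sV(z+x)}$, $0\le s\le1$. The derivative of the mean with respect to $s$ is $-\mathrm{Cov}(x,V(z+x))$. Because $V$ is $L$-Lipschitz, its absolute value is at most $L\,\mathrm{Var}(x)\le Ll_1^2/4$. Hence the mean at $s=1$ lies within $Ll_1^2/4$ of the midpoint. The midpoints of our two intervals differ by $l/2$, so

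$$
\mathbb EY_+-\mathbb EY_-\le \frac l2+\frac L4\big(\theta^2+(l-\theta)^2\big)\le\frac l2+\frac{Ll^2}4.
$$

Thus $\Lambda'\le\beta(\sigma)$, which gives $p_{a+m}\le p'$. Eq. (A.1) at $z=a+m$ now proves the claim. ∎

**Lemma 2.** *Let $\mathcal P,\mathcal P'$ be distributions on $\{0,1\}^n$ with conditional spike probabilities $p_k(\cdot),p'_k(\cdot)\in(0,1)$. Suppose that $\sigma\beta(\sigma)\le\eta$ and that*

$$
\mathrm{logit}\,p'_k(\mathbf x)-\mathrm{logit}\,p_k(\mathbf y)\ge\eta\,\big(J-d(\mathbf y,\mathbf x)\big) \tag{A.2}
$$

*for all $k$ and all histories of length $k-1$ with $d(\mathbf y,\mathbf x)\le J$. Then $\mathcal P'(A^J)\ge\Gamma_{J\sigma}(\mathcal P(A))$ for every set $A$.*

*Proof.* For partial histories, put $\varphi(\mathbf y)=\mathcal P(A\mid\mathbf y)$ and $\psi(\mathbf x)=\mathcal P'(A^J\mid\mathbf x)$. We prove by backward induction on their common length that

$$
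d(\mathbf y,\mathbf x)=j\le J\quad\Longrightarrow\quad\psi(\mathbf x)\ge\Gamma_{(J-j)\sigma}\big(\varphi(\mathbf y)\big). \tag{A.3}
$$

The empty histories give the lemma. For complete histories, either $\varphi(\mathbf y)=0$, or $\mathbf y\in A$ and hence $\mathbf x\in A^J$. In both cases Eq. (A.3) holds.

For the inductive step, let $p=p_k(\mathbf y)$ and $p'=p'_k(\mathbf x)$. Let $\varphi_i$ and $\psi_i$ be the values after appending $i\in\{0,1\}$, so that

$$
\varphi(\mathbf y)=(1-p)\varphi_0+p\varphi_1,\qquad\psi(\mathbf x)=(1-p')\psi_0+p'\psi_1.
$$

Appending $1$ to $\mathbf y$ and $0$ to $\mathbf x$ raises $d$ by one. The other three extensions leave it unchanged.

If $j=J$, those three extensions give $\psi_0\ge\varphi_0$ and $\psi_1\ge\max\{\varphi_0,\varphi_1\}$. Also $p'\ge p$ by Eq. (A.2). Therefore

$$
\psi(\mathbf x)=p\psi_1+(p'-p)\psi_1+(1-p')\psi_0\ge p\varphi_1+(1-p)\varphi_0.
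$$

If $j<J$, put $m=(J-j)\sigma$ and

$$
\tilde\varphi_0=\max\{\varphi_0,\Gamma_{-\sigma}(\varphi_1)\},\qquad\tilde\varphi_1=\max\{\varphi_0,\varphi_1\}.
$$

The induction hypothesis for the four extensions says that $\psi_i\ge\Gamma_m(\tilde\varphi_i)$ for $i=0,1$. Moreover, $\tilde\varphi_i\ge\varphi_i$ and $\tilde\varphi_0\le\tilde\varphi_1\le\Gamma_\sigma(\tilde\varphi_0)$. By Eq. (A.2), the log-odds differ by at least $\eta(J-j)\ge m\beta(\sigma)$. Lemma 1 gives

$$
\psi(\mathbf x)\ge\Gamma_m\big((1-p)\tilde\varphi_0+p\tilde\varphi_1\big)\ge\Gamma_m\big(\varphi(\mathbf y)\big).\qquad∎
$$

We now apply Lemma 2 to $\mathcal P_b$ and $\mathcal P_{b'}$. One can pass from $\mathbf y$ to $\mathbf x$ by deleting $d(\mathbf y,\mathbf x)$ spikes and then adding a set of spikes. Definition 1 therefore gives

$$
u_k(\mathbf y)-u_k(\mathbf x)\le\kappa+\varepsilon\,d(\mathbf y,\mathbf x). \tag{A.4}
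$$

So $u_k(\mathbf x)+b'$ exceeds $u_k(\mathbf y)+b$ by at least $\varepsilon(J-d(\mathbf y,\mathbf x))$. By Eq. (2), condition (A.2) holds with $\eta=\lambda\varepsilon$.

For part (a), take $L=\infty$ and $\sigma=\sqrt\eta$.

For part (b), take

$$
L=\eta^{-1/4},\qquad\sigma=\left(\frac{2\eta}{1+L\sqrt{\eta/2}}\right)^{1/2}.
$$

Since $\sigma\le\sqrt{2\eta}$, we have $\sigma\beta(\sigma)\le\frac12\sigma^2(1+L\sigma/2)\le\eta$. As $\eta\to0$, the ratio $\sigma/\sqrt{2\eta}$ tends to one and $G\to\Phi$ uniformly.

If (b) failed for some $\alpha$, it would fail along a sequence with $\eta\to0$, $\mathcal P_b(A)\to p\in[\alpha,1]$ and $J\sqrt{2\eta}\to t\in[0,\infty]$. Along this sequence, the lower bound from Lemma 2 and the Gaussian term in Eq. (4) both tend to $\Phi(\Phi^{-1}(p)+t)$. This is a contradiction. ∎

### A.2. Proof of Corollary 1

(a) Let $\rho_\alpha(b)=\min\{r:\mathcal P_b(R\le r)\ge\alpha\}$. For $0<\alpha<1/2$, put

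$$
J_\alpha=\left\lceil\frac{2\Phi^{-1}(1-\alpha)}{\sqrt{\lambda\varepsilon}}\right\rceil,\qquad\delta_\alpha=\kappa+\varepsilon J_\alpha.
$$

For $s=N\rho_{1-\alpha}(b)$ we have $\mathcal P_b(S\ge s)>\alpha$. Eq. (5) gives $\mathcal P_{b+\delta_\alpha}(S\ge s-J_\alpha)>1-\alpha$, so that

$$
\rho_{1-\alpha}(b)\le\rho_\alpha(b+\delta_\alpha)+J_\alpha/N.
$$

Since $0\le\rho_\alpha\le1$, the integral of $\rho_\alpha(b+\delta_\alpha)-\rho_\alpha(b)$ over an interval is at most $\delta_\alpha$. Using $|I|\le N\varepsilon$, we obtain

$$
\int_I\big(\rho_{1-\alpha}(b)-\rho_\alpha(b)\big)\,db\le\kappa+2\varepsilon J_\alpha.
$$

Also, because $0\le R\le1$,

$$
\mathrm{Var}_b(R)\le\mathbb E_b|R-m(b)|=\int_0^{1/2}\big(\rho_{1-\alpha}(b)-\rho_\alpha(b)\big)\,d\alpha.
$$

As $\int_0^{1/2}\Phi^{-1}(1-\alpha)\,d\alpha=1/\sqrt{2\pi}$, it follows that

$$
\mathrm{Tol}(I)\le\frac\kappa2+\frac4{\sqrt{2\pi}}\sqrt{\frac\varepsilon\lambda}+\varepsilon.
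$$

This implies Eq. (6). For the last assertion, apply it with $\max\{\varepsilon,|I|/N\}$ in place of $\varepsilon$.

(b) Apply Eq. (5) with $b'=b+\kappa+J\varepsilon$ and $s=Nm(b')+J+1$. Its left side is at most zero. Hence $\mathcal P_b(S\ge s)\le\Phi(-J\sqrt{\lambda\varepsilon})\le e^{-\lambda\varepsilon J^2/2}$. ∎

### A.3. Proof of Theorem 2

Fix $u_0$, and write $p_0=F(u_0)$, $f_0=F'(u_0)$ and $\lambda_0=f_0/(p_0(1-p_0))$.

(a) Fix a gain $g>0$ and put $\varepsilon=g/(Nf_0)$. Let $S_s$ be the spike count in bin $s$, and give every neuron in bin $\tau+1$ the input $u_0+\varepsilon\sum_{s\le\tau}(S_s-Np_0)$. This network is excitatory with strength $\varepsilon$. With

$$
U_\tau=b+\varepsilon\sum_{s\le\tau}(S_s-Np_0),
$$

the count $S_{\tau+1}$ is conditionally binomial with parameters $N$ and $F(u_0+U_\tau)$.

Let $b=z\sqrt\varepsilon$ and $N\to\infty$. By Taylor expansion and the central limit theorem, $U_\tau/\sqrt\varepsilon$ converges, over any fixed number of steps, to the recursion

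$$
Y_0=z,\qquad Y_{\tau+1}=(1+g)Y_\tau+\sqrt{g/\lambda_0}\;Z_{\tau+1},
$$

where the $Z_\tau$ are independent standard normal variables. Hence $(1+g)^{-K}Y_K$ is normal with mean $z$ and variance

$$
\frac{1-(1+g)^{-2K}}{\lambda_0(2+g)}. \tag{A.5}
$$

We next show that the sign persists. Suppose that $U_K\ge2a\sqrt\varepsilon$ with $a>0$, and put $p_a=F(u_0+a\sqrt\varepsilon)$. As long as $U_\tau\ge a\sqrt\varepsilon$, the increments of $U$ can be coupled to dominate independent variables $D=\varepsilon(B-Np_0)$, where $B$ is binomial with parameters $N$ and $p_a$.

Hoeffding's lemma gives $\mathbb Ee^{-\theta D}\le1$ for $\theta=8(p_a-p_0)/\varepsilon$. By the maximal inequality for supermartingales, the random walk with steps $D$ ever falls by $a\sqrt\varepsilon$ with probability at most $e^{-\theta a\sqrt\varepsilon}$, which tends to $e^{-8f_0a^2}$. Otherwise $U_\tau\to+\infty$ almost surely, because $\mathbb ED>0$. The case $U_K\le-2a\sqrt\varepsilon$ is symmetric.

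Let $N\to\infty$, then $K\to\infty$, then $a\to\infty$. By Eq. (A.5),

$$
\mathcal P_b(U_\tau\to+\infty)\longrightarrow\Phi\big(z\sqrt{\lambda_0(2+g)}\big),
$$

and the probability that $U_\tau\to-\infty$ tends to the complementary value. On these events the rate tends in probability to $1$ and $0$, respectively.

Now choose a diagonal sequence with $g\to0$ and $\lambda_0\to\lambda$, taking $N$ and then $T$ sufficiently large at each stage. We obtain $\varepsilon\to0$, $N\sqrt\varepsilon\to\infty$ and the limit $\Phi(z\sqrt{2\lambda})$ for all rational $z$. In an excitatory network $R$ is stochastically increasing in $b$, so the limit holds for all real $z$. Put $z=t/\sqrt{2\lambda}$.

For a stationary version, replace the $T$ bins by $T$ layers, with layer $\tau$ reading layer $s$ at delay $\tau-s$. Enlarge the last layer until it contains a fraction $1-o(1)$ of the neurons.

(b) Take two pools of $n$ neurons with constant input $u_0$ and spike counts $S_E$ and $S_I$. A relay pool of $n$ neurons, with count $S_{\rm rel}$, receives

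$$
u_0+\min\big\{\kappa,\ n^{-1/4}\max\{S_E-S_I,0\}\big\}.
$$

An output pool of $n^2$ neurons receives $n^{-1/2}(S_{\rm rel}-np_0)$. Every count is read with a delay of one bin, so the network is stationary from the third bin. Its strength is at most $n^{-1/4}$ and its inhibition is at most $\kappa$.

At any fixed bias, $S_E-S_I$ is symmetric and of order $\sqrt n$. The additional relay input thus equals $0$ or $\kappa$, each with probability tending to $1/2$. For $b\in(-\kappa,0)$, the relay rate accordingly tends to $F(u_0+b)<p_0$ or to $F(u_0+\kappa+b)>p_0$. The output rate tends to $0$ or $1$, respectively. ∎

### A.4. Random asynchronous updates

Suppose that each neuron is resampled at the times of an independent unit-rate Poisson clock, and becomes active with probability $F(u_i(\mathbf x)+b)$. Assume that the functions $u_i$ of the current state satisfy Definition 1. Let $\lambda_*$ be the minimum of $F'/F$ and $F'/(1-F)$ over a compact interval containing all the values $u_i(\mathbf x)+b$ and $u_i(\mathbf x)+b'$. We show that Eq. (5) holds with $\lambda_*$ in place of $\lambda$, at any time and for any fixed initial state.

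Discretize time in steps $\tau<1$. At each step, give each neuron two conditionally independent bits $B^+$ and $B^-$, with success probabilities $\tau F$ and $1-\tau(1-F)$. Replace $x_i$ by $\max\{B^+,x_iB^-\}$.

The state of a neuron is a non-decreasing function of its own bits. Hence the number of neurons active under $\mathbf y$ and silent under $\mathbf x$ is at most the distance $d(\mathbf y,\mathbf x)$ between the bit histories. This gives Eq. (A.4) and the inclusion $\{S\ge s\}^J\subseteq\{S\ge s-J\}$.

The log-odds of both bits have slope at least $\lambda_*$ in the input. Lemma 2 therefore applies with $\eta=\lambda_*\varepsilon$. As $\tau\to0$, the finite Markov chain converges to the continuous-time dynamics. ∎

## Appendix B. Excitatory population with strong synapses

### B.1. Proof of Theorem 3(a)

We follow the martingale method of Falik & Samorodnitsky (2007) and Rossignol (2006), with entropy replaced by a functional of Latała & Oleszkiewicz (2000). Put $\theta=1/\log M$ and $\gamma=2/(1+\theta)\in(1,2)$. For a bounded random variable $Y$, let

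$$
\mathcal V(Y)=\mathbb EY^2-\|Y\|_\gamma^2.
$$

We use three published facts.

1. On a product space, $\mathcal V(Y)\le\sum_j\mathbb E\,\mathcal V_j(Y)$, where $\mathcal V_j$ acts on coordinate $j$ alone (Latała & Oleszkiewicz, 2000, Corollary 4).
2. $\mathcal V(Y)\le\theta\,\mathrm{Ent}(Y^2)$, where $\mathrm{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$ (their Lemma 1).
3. On a two-point space with masses $p$ and $1-p$, $\mathrm{Ent}(Y^2)\le c_p\mathrm{Var}(Y)$, where $c_p=\frac{\log((1-p)/p)}{1-2p}$ and $c_{1/2}=2$ (Diaconis & Saloff-Coste, 1996).

With $y=1-2p$ and $v=p(1-p)$, we have

$$
c_p=2\sum_{i\ge0}\frac{y^{2i}}{2i+1},\qquad\log\frac1v=\log4+\sum_{i\ge1}\frac{y^{2i}}i.
$$

Thus $c_p\le2\log(1/v)$. Since also $\mathcal V(Y)\le\mathrm{Var}(Y)$, a variable with two values $Y_0,Y_1$ satisfies

$$
\mathcal V(Y)\le2v\min\{1,\theta\log(1/v)\}\,(Y_1-Y_0)^2. \tag{B.1}
$$

Realize the network as $X_k=\mathbf 1\{\xi_k\le u_k+b\}$, with independent $\xi_k$ of distribution $F$. For a function $Y$ of the spikes, let $\nabla_jY$ be the difference between its values when site $j$ is clamped to $1$ and to $0$, with all other $\xi_k$ fixed. Then

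$$
Y=Y^{j\leftarrow0}+X_j\nabla_jY, \tag{B.2}
$$

where neither $Y^{j\leftarrow0}$ nor $\nabla_jY$ depends on $\xi_j$ or $b_j$. Because the network is excitatory, $0\le\nabla_jR\le1$. Eq. (B.2) gives

$$
\chi_j=\mathbb E\big[F'(u_j+b)\,\nabla_jR\big]\ge0.
$$

Let $\Delta_k=\mathbb E[R\mid\xi_{\le k}]-\mathbb E[R\mid\xi_{<k}]$. Taking conditional expectations in Eq. (B.2) gives

$$
\Delta_j=\big(X_j-F(u_j+b)\big)\,\mathbb E[\nabla_jR\mid\xi_{<j}]. \tag{B.3}
$$

It also shows that $\nabla_j\Delta_k$ vanishes for $k<j$, equals $\mathbb E[\nabla_jR\mid\xi_{\le j}]$ for $k=j$, and is the $k$th martingale increment of $\nabla_jR$ for $k>j$. By orthogonality,

$$
\sum_k\mathbb E\big[(\nabla_j\Delta_k)^2\mid\xi_{<j}\big]=\mathbb E\big[(\nabla_jR)^2\mid\xi_{<j}\big].
$$

As a function of $\xi_j$, each $\Delta_k$ takes two values, with masses $F(u_j+b)$ and $1-F(u_j+b)$. Apply fact 1 and Eqs. (B.1) and (9), and sum over $k$. Since $u_j$ depends only on $\xi_{<j}$,

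$$
\mathrm{Var}(R)-\sum_k\|\Delta_k\|_\gamma^2\le2W_M\sum_j\mathbb E\big[F'(u_j+b)(\nabla_jR)^2\big]\le2W_M\chi. \tag{B.4}
$$

Eqs. (B.3) and (2) give $\|\Delta_k\|_1\le2\chi_k/\lambda$. The hub-free assumption then gives

$$
\sum_k\|\Delta_k\|_1^2\le D,\qquad D=\frac{4\chi^2}{\lambda^2M}.
$$

As $1/\gamma=\theta+(1-\theta)/2$, two applications of Hölder's inequality yield

$$
\sum_k\|\Delta_k\|_\gamma^2\le\sum_k\|\Delta_k\|_1^{2\theta}\|\Delta_k\|_2^{2(1-\theta)}\le D^\theta\,\mathrm{Var}(R)^{1-\theta}.
$$

If $D\le M^{-1/2}\mathrm{Var}(R)$, the right side is at most $e^{-1/2}\mathrm{Var}(R)$. Eq. (B.4) then gives $\mathrm{Var}(R)\le6W_M\chi$.

Otherwise, since $\mathrm{Var}(R)\le1/4$,

$$
\mathrm{Var}(R)\le\tfrac12\sqrt{\mathrm{Var}(R)}<\frac\chi{\lambda M^{1/4}}\le6W_M\chi.
$$

The last step uses $M^{-1/4}\le4/(e\log M)$ and $W_M\ge\log4/(\lambda\log M)$.

The tolerance bound follows from $\chi\ge0$ and $\int\chi\,db\le1$. ∎

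### B.2. Proof of Theorem 3(b)

We use the tribes construction of Ben-Or & Linial (1990). Choose $u_0$ attaining at least half of the supremum in Eq. (9). Exchanging spikes and silences replaces $F(u)$ by $1-F(-u)$ and preserves excitatory networks. We may therefore assume $p=F(u_0)\le1/2$. Put

$$
s=\left\lceil\frac{\log M}{\log(1/p)}\right\rceil,\qquad K=\lceil p^{-s}\rceil\ge M,\qquad w=\frac p{sF'(u_0)}.
$$

Since $p^2\le v(u_0)\le p$ and $s\le2\max\{1,\log M/\log(1/p)\}$, we have $w\ge W_M/8$.

Take $K$ groups of $s$ neurons with constant input $u_0$. For $0\le b\le w$, log-concavity of $F$ gives $p^s\le F(u_0+b)^s\le ep^s\le1/2$. As $1\le Kp^s\le2$, the probability that no group is fully active lies in $[e^{-4e},e^{-1}]$.

Add an output pool that receives $+B$ if some group was fully active in the preceding bin, and $-B$ otherwise. The network is excitatory, and it is $M$-symmetric once this pool has at least $M$ neurons. As $B$ and the pool size grow, $R$ approaches the indicator of that event, uniformly for $b\in[0,w]$. Hence $\mathrm{Var}_b(R)$ is bounded below by a universal constant on $[0,w]$. ∎

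## Appendix C. Robustly widespread models

Both constructions for Theorem 4 have source neurons with constant inputs and an output pool that reads the preceding bin. They are therefore stationary from the second bin. We take the output pool so large that it contains a fraction $1-o(1)$ of the neurons. If its common input is $U$, then $R-F(U+b)\to0$ in probability.

### C.1. Excitatory model

By exchanging spikes and silences, and reflecting $H$, we may assume $\ell=\ell_-<\infty$. Fix $K\ge2$. For $j=1,\dots,K-1$, take a pool of $M$ neurons with constant input $a_j$, chosen so that

$$
\big(1-F(a_j)\big)^M=\frac{H(j/K)}{H((j+1)/K)}.
$$

As $M\to\infty$, we have $a_j\to-\infty$ and $F(a_j+b)/F(a_j)\to e^{\ell b}$, uniformly for bounded $b$. At bias $b$, the probability that pool $j$ is silent therefore tends to the displayed ratio raised to the power $e^{\ell b}$.

Let $Q$ be one plus the largest index of a pool containing a spike, with $Q=1$ if all pools are silent. The probabilities telescope:

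$$
\mathcal P_b(Q\le j)\longrightarrow H(j/K)^{\exp(\ell b)}.
$$

Give the output pool the input $F^{-1}(Q/(K+1))$. This is non-decreasing in the source spikes, so the network is excitatory and $M$-symmetric.

Let $K\to\infty$ sufficiently slowly with $M$. Then, at every $b$, the rate converges in law to $F(F^{-1}(Y_b)+b)$, where $Y_b$ has distribution function $H^{\exp(\ell b)}$. This limit has a positive density on $(0,1)$, and its distribution is $H$ at $b=0$. ∎

### C.2. Model with inhibition

Take two pools of $M$ neurons with constant input $u_0=F^{-1}(1/2)$ and spike counts $S_E$ and $S_I$. At bias $b$, the variable $Z=(S_E-S_I)/\sqrt{M/2}$ converges in law to a centered normal variable $Z_b$ of variance $4v(u_0+b)$. This variance is one at $b=0$.

The function $\Psi=F^{-1}\circ H^{-1}\circ\Phi$ is an increasing $C^1$ diffeomorphism of $\mathbb R$. Give the output pool the input $\Psi(\max\{-K,\min\{Z,K\}\})$. One spike changes this input by at most

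$$
\sqrt{2/M}\ \max_{|z|\le K}\Psi'(z).
$$

This tends to zero if $K\to\infty$ sufficiently slowly with $M$.

The network is $M$-symmetric, and at every bias its rate converges in law to $F(\Psi(Z_b)+b)$. This limit has a positive density on $(0,1)$. At $b=0$ it equals $H^{-1}(\Phi(Z_0))$, whose distribution is $H$. ∎
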